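\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\hr}{{\mathcal H}}
\newcommand{\kr}{{\mathcal K}}
\newcommand{\er}{{\mathcal E}}
\newcommand{\mr}{{\mathcal M}}
\newcommand{\crr}{{\mathcal R}}
\newcommand{\cn}{{\mathcal N}}
\newcommand{\cg}{{\mathcal G}}
\newcommand{\cs}{{\mathcal S}}
\newcommand{\fri}{{\mathfrak I}}
\newcommand{\frb}{{\mathfrak B}}
\newcommand{\cc}{{\mathbb C}}
\newcommand{\rr}{{\mathbb R}}
\newcommand{\idn}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\bS}{\mathbf S}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Counting the Adversary's Moves on Arbitrarily Varying Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
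How accurately can sender and receiver, assisted by entanglement, count how often each member of a finite arbitrarily varying quantum channel (AVQC) occurs in a block of length $l$? For affinely independent channels and any fixed confidence level we show that the optimal error is of order $l^\gamma$, with a single-letter formula for $\gamma$. Adaptive strategies do not improve this order. A semidefinite feasibility condition decides whether $\gamma=1/2$ or $\gamma$ is a rational number in $[0,1/3]$, and all these values occur for pairs of channels.\\
The same condition, applied to the pairs in a finite AVQC, decides whether Ahlswede's robustification holds for all entanglement-assisted tests with a loss independent of $l$.
\end{abstract}

\section{Introduction}
An adversary selects, for each of $l$ channel uses, one quantum channel from a known finite set. Sender and receiver may probe every position once, and the adversary knows their strategy. Their task is to find out how often each channel was selected, that is, the type of the adversary's sequence.

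The question comes from the coding theorem for AVQCs of Ahlswede, Bjelakovi\'c, Boche and N\"otzel \cite{abbn}, \cite{abbn-long}. Their codes shuffle the positions, after which only the type matters. Ahlswede's robustification technique \cite{ahlswede} then compares a fixed type with independent random choices. This costs a factor polynomial in $l$, because the counts of independent choices fluctuate on the scale $\sqrt l$. One expects the cost to be necessary only if the legitimate parties can see these fluctuations.

For classical channels the counting error is at least of order $\sqrt l$, unless some input letter reveals the adversary's choice with certainty. Quantum channels behave differently. Let the adversary choose between the identity and a fixed unitary $U$ close to the identity. If $U$ has exactly two distinct eigenvalues, the optimal error at fixed confidence is of order $l^{1/4}$. If it has three, the error stays \emph{bounded} as $l\to\infty$. We determine the order $l^\gamma$ for every finite set of affinely independent channels, and prove that the set of exponents is exactly
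\[ \bigl(\mathbb Q\cap[0,\tfrac13]\bigr)\cup\{\tfrac12\}. \]
We also determine when the factor in the robustification can be made independent of $l$.

The closest earlier results are classical. That a shuffled sequence of noisy observations hides its exact type goes back to Hannan and Robbins \cite{hannan}. Tang and Polyanskiy \cite{tang} and Han and Niles-Weed \cite{han} bound its divergence from the i.i.d.\ model uniformly in $l$. For $l$ \emph{identical} copies of a parametrized quantum channel, Zhou and Jiang \cite{zhou} showed that the Fisher information grows linearly or quadratically, according to an algebraic criterion. Functions of several continuous channel parameters are treated in \cite{gross}, and the search for one deviating channel in \cite{skotiniotis}, \cite{zhuang}. We know of no earlier treatment of the counting problem for general quantum channels.

Our proofs use phase estimation \cite{cleve}, Ambainis' idea of putting the unknown sequence in superposition \cite{ambainis}, and the pretty good measurement for tomography of Haah et al.\ \cite{haah}. The examples use a chain of $2\times2$ minors, as in Sturm's work on linear matrix inequalities \cite{sturm}.

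Sections \ref{sec:notation} and \ref{sec:model} contain notation and definitions. The counting theorem is stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}. Section \ref{sec:robust} deals with robustification.

\section{\label{sec:notation}Notation and conventions}
Hilbert spaces are complex and finite-dimensional, $\cs(\hr)$ is the set of states on $\hr$, and identity factors in tensor products are often omitted. For $A,B\ge0$ we use the fidelity $F(A,B)=\|\sqrt A\sqrt B\|_1$ and the Bures distance
\[ d_B(A,B)^2=\tr A+\tr B-2F(A,B). \]
The following facts are standard, see \cite{watrous}. The function $d_B$ is a metric which does not increase under channels. Its square is additive over direct sums, and $\|A-B\|_1\le2d_B(A,B)$ for states. By Uhlmann's theorem, $F$ is the largest overlap and $d_B$ the least distance of purifications. By Alberti's theorem,
\begin{equation}\label{eq:alberti}
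2F(A,B)=\inf_{X>0}\,(\tr AX^{-1}+\tr BX).
\end{equation}
The diamond norm $\|\cn\|_\lozenge$ of a linear map is the maximum of $\|(\cn\otimes id)(|u\rangle\langle v|)\|_1$ over unit vectors $u,v$ on the input space and an ancilla. Channels have diamond norm one.

Throughout, $\fri=\{\cn_s\}_{s\in\bS}$ is a family of $m=|\bS|$ channels from $\hr$ to $\kr$, with $2\le m<\infty$. For a probability distribution $q$ on $\bS$ we set $\cn_q=\sum_sq(s)\cn_s$. These maps form the polytope $conv(\fri)$. For $s^l\in\bS^l$, the vector $n(s^l)\in\mathbb Z^\bS$ lists how often each letter occurs in $s^l$. The letters $c,C$ denote positive constants that depend only on $\fri$ and may change from line to line.

\section{\label{sec:model}Strategies for counting}
A \emph{strategy} of length $l$ consists of a memory $\mr$, an initial state on $\hr\otimes\mr$, channels from $\kr\otimes\mr$ to $\hr\otimes\mr$ applied between consecutive uses, and a final measurement on $\kr\otimes\mr$ with finitely many outcomes. When the adversary has chosen $s^l$, the $i$-th use is $\cn_{s_i}\otimes id_\mr$.

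As a special case, a \emph{parallel} strategy prepares a state on $\hr^{\otimes l}\otimes\mr$, sends it through $\cn_{s_1}\otimes\dots\otimes\cn_{s_l}\otimes id_\mr$ and measures. It needs shared entanglement, but no feedback.

\begin{definition}
For $\eta\in(0,1)$, the counting error $\delta_l(\eta)$ is the infimum of all $\delta\ge1$ for which some strategy with outcome $\hat n\in\rr^\bS$ satisfies
\[ \mathbb P\bigl(\|\hat n-n(s^l)\|_\infty\le\delta\bigr)\ge1-\eta\qquad\forall s^l\in\bS^l. \]
Restricting to parallel strategies defines $\delta_l^{\rm par}(\eta)\ge\delta_l(\eta)$.
\end{definition}

We now introduce the single-letter quantities. Fix Stinespring isometries $V_s:\hr\to\kr\otimes\er_s$ of the $\cn_s$. Let $\er=\bigoplus_s\er_s$ and let $P_s$ project onto $\er_s$. Then $V=m^{-1/2}\sum_sV_s$ is an isometry from $\hr$ to $\kr\otimes\er$, and we set
\[ \cg(\rho)=\tr_\kr V\rho V^*. \]
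This is the state of the environment when the adversary makes his choice in superposition. For $t\in\rr^\bS$ and an operator $\Gamma$ on $\er$, write
\[ Z_t=\sum_se^{it_s}P_s,\qquad \Gamma_t=Z_t\Gamma Z_t^*. \]
The \emph{rotation defect}
\begin{equation}\label{eq:defect}
r(\tau)=\min_{\Gamma\in\cs(\er)}\ \max_{\|t\|_\infty\le\tau}\ \min_{\rho\in\cs(\hr)}d_B\bigl(\Gamma_t,\cg(\rho)\bigr)
\end{equation}
measures how well the sender can imitate these rotations by changing the input.

Taking $\Gamma=\cg(\rho)$ shows that $r(\tau)\le\tau$. Since $Z_t$ is rational in the variables $\tan(t_s/2)$, the Tarski--Seidenberg theorem shows that $r$ is a semialgebraic function of $\tan(\tau/2)$. A semialgebraic function of one variable is either zero on some interval $(0,\tau_0)$ or asymptotic at $0$ to a nonzero multiple of a rational power \cite{bcr}. Hence we can define
\begin{equation}\label{eq:gamma}
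\gamma(\fri)=\begin{cases}0&\text{if $r=0$ near $0$},\\ 1/(2\beta)&\text{if $r(\tau)\sim c\tau^\beta$ as $\tau\to0$},\end{cases}
\end{equation}
which is a rational number in $[0,1/2]$.

\begin{definition}
$\fri$ is \emph{rotatable} if there are a state $\rho$ and Hermitian operators $Y_s$ on $\hr$ with
\begin{equation}\label{eq:rot}
\cg(Y_s)=i[P_s,\cg(\rho)]\qquad\forall s\in\bS.
\end{equation}
\end{definition}
This is a semidefinite feasibility problem in $\rho$ and the $Y_s$.

\section{\label{sec:main}Main results}
\begin{theorem}\label{thm:main}
Let $\fri$ be a finite AVQC whose channels are affinely independent.
\begin{enumerate}
\item For every $\eta\in(0,1)$, both $\delta_l(\eta)$ and $\delta^{\rm par}_l(\eta)$ are $\Theta(l^{\gamma(\fri)})$ as $l\to\infty$, with constants depending on $\fri$ and $\eta$.
\item If $\fri$ is rotatable, then $\gamma(\fri)\le1/3$. Otherwise $\gamma(\fri)=1/2$.
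\end{enumerate}
\end{theorem}
\emph{\underline{Remark}. Affine independence only excludes a trivial case. If $\cn_q=\cn_{q'}$ with $q\ne q'$, then independent choices from $q$ and from $q'$ are indistinguishable, and $\delta_l(\eta)$ is of order $l$ for $\eta<1/2$.}

There are no further restrictions on the exponent.
\begin{theorem}\label{thm:all}
Every number in $(\mathbb Q\cap[0,1/3])\cup\{1/2\}$ equals $\gamma(\fri)$ for some pair $\fri$ of distinct channels.

For a pair of unitary channels given by $U_0,U_1$, we have $\gamma=0$ if $U_0^*U_1$ has at least three distinct eigenvalues, and $\gamma=1/4$ if it has exactly two and these are not antipodal.
\end{theorem}
\emph{\underline{Remark}. For classical channels take the Kraus operators $\sqrt{W_s(y|x)}\,|y\rangle\langle x|$. The entry of $\cg(Y)$ in row $(s,x,y)$ and column $(s',x,y)$ is $m^{-1}\sqrt{W_s(y|x)W_{s'}(y|x)}\,\langle x|Y|x\rangle$, which is real for Hermitian $Y$. So (\ref{eq:rot}) forces the distributions $W_s(\cdot|x)$ to have disjoint supports whenever $\langle x|\rho|x\rangle>0$. Thus only $\gamma=0$ and $\gamma=1/2$ occur classically.}

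\section{\label{sec:proof}Proof of the main results}
We first turn a small rotation defect into a parallel strategy. Second, we prove a matching converse for all strategies. Third, we establish the gap between $1/3$ and $1/2$, and fourth, we construct the examples. None of the lemmas assumes affine independence.

\subsection{Direct part}
\begin{lemma}\label{lem:direct}
Let $0<\tau\le1$ and $8\sqrt m\,r(\tau)\le\tau$. For every $l$ there is a parallel strategy such that, for all $s^l$ and $1\le\delta\le l$,
\[ \mathbb P\bigl(\|\hat n-n(s^l)\|_\infty>\delta\bigr)\le\frac{4\pi m}{\tau\delta}+6\sqrt{ml}\,r(\tau). \]
\end{lemma}
\begin{IEEEproof}
Put $\eps=2\sqrt m\,r(\tau)\le\tau/4$. Let $\Gamma$ attain the minimum in (\ref{eq:defect}), and let $\xi\in\kr\otimes\crr\otimes\er$ purify it, where $\dim\crr=\max(\dim\hr,\dim\er)$. For $\|t\|_\infty\le\tau$, Uhlmann's theorem gives a unit vector $u(t)\in\hr\otimes\crr$ and a unitary $W(t)$ on $\kr\otimes\crr$ with $\|W(t)Vu(t)-Z_t\xi\|\le r(\tau)$. Apply $\sqrt mP_s$ and normalize the second vector, which at most doubles the distance. With $\xi_s=P_s\xi/\|P_s\xi\|$ we obtain
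\begin{equation}\label{eq:kick}
\|W(t)V_su(t)-e^{it_s}\xi_s\|\le\eps\qquad\forall s\in\bS.
\end{equation}

\emph{Step 1: exact phases.} Phase errors of size $\eps$ would add up over the block, so we remove them. Fix $\|t\|_\infty\le\tau/2$. For $\sigma\in\{\pm1\}^\bS$ let $t^\sigma=t+2\eps\sigma$ and
\[ a_s^\sigma=e^{-it_s}\langle\xi_s,W(t^\sigma)V_su(t^\sigma)\rangle. \]
By (\ref{eq:kick}), $\sigma_s\,{\rm Im}\,a_s^\sigma\ge\sin2\eps-\eps\ge0$. Also ${\rm Re}\,a_s^\sigma\ge1-9\eps^2/2$, because the unit vector $W(t^\sigma)V_su(t^\sigma)$ is within $3\eps$ of $e^{it_s}\xi_s$.

The vectors ${\rm Im}\,a^\sigma\in\rr^\bS$ meet every closed orthant, so no linear functional is strictly positive on all of them. Hence $\sum_\sigma\lambda_\sigma\,{\rm Im}\,a^\sigma=0$ for some probability vector $\lambda$. Enlarge $\crr$ by a register with basis $|\sigma\rangle$ and set
\begin{align*}
u_t&=\sum_\sigma\sqrt{\lambda_\sigma}\,u(t^\sigma)\otimes|\sigma\rangle,\\
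W_t&=\sum_\sigma W(t^\sigma)\otimes O|\sigma\rangle\langle\sigma|,
\end{align*}
where the unitary $O$ maps $\sum_\sigma\sqrt{\lambda_\sigma}|\sigma\rangle$ to a fixed unit vector. Absorbing this fixed vector into $\xi_s$, we have
\begin{equation}\label{eq:exact}
e^{-it_s}\langle\xi_s,W_tV_su_t\rangle=\sum_\sigma\lambda_\sigma a^\sigma_s\in[1-\tfrac92\eps^2,1].
\end{equation}

\emph{Step 2: phase estimation.} Let $L=3l+1$ and $J=\lfloor\tau L/(4\pi)\rfloor+1$. For $j\in\{0,\dots,J-1\}^\bS$ put $t(j)=2\pi j/L$, so that $\|t(j)\|_\infty\le\tau/2$. The parties prepare
\[ J^{-m/2}\sum_j|j\rangle\otimes u_{t(j)}^{\otimes l},\qquad |j\rangle\in(\cc^L)^{\otimes m}, \]
where the receiver holds everything except $\hr^{\otimes l}$. After the transmission he applies $W_{t(j)}^{\otimes l}$, controlled by $j$. Let $n=n(s^l)$. By (\ref{eq:exact}), the resulting vector, with the environments included, has a real inner product of at least $1-9l\eps^2/2$ with
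\begin{equation}\label{eq:ideal}
\Bigl(J^{-m/2}\sum_je^{i\langle t(j),n\rangle}|j\rangle\Bigr)\otimes\xi_{s_1}\otimes\dots\otimes\xi_{s_l}.
\end{equation}
So all probabilities differ from those for (\ref{eq:ideal}) by at most $3\eps\sqrt l=6\sqrt{ml}\,r(\tau)$.

The receiver measures each register $\cc^L$ in the Fourier basis and reports the representative $\hat n_s\in\{-l,\dots,2l\}$ of the outcome. For (\ref{eq:ideal}), an outcome at cyclic distance $y>0$ from $n_s$ has probability at most
\[ \frac1{JL\sin^2(\pi y/L)}\le\frac L{4Jy^2}\le\frac\pi{\tau y^2}. \]
The outcomes with $y>\delta$ thus have total probability at most $4\pi/(\tau\delta)$. For the others $|\hat n_s-n_s|\le\delta$, since $\delta\le l$. A union bound over $s$ finishes the proof.
\end{IEEEproof}

\subsection{Converse}
Accurate counting makes the state of the environment almost invariant under small rotations. We construct a measurement on the environment that detects such rotations, whatever strategy is used.

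Let $D=(\dim\er)^2$. Call an operator $X$ on $\er$ \emph{admissible} if $0<X\le2\cdot\idn$ and $V^*XV\le\idn$.

\begin{lemma}\label{lem:helly}
Suppose $r=r(\tau)>0$. There are admissible $X_1,\dots,X_D$ such that
\[ \frb=\{\Gamma\in\cs(\er):\tr\Gamma X_j^{-1}\ge1-r^2/8\ \ \forall j\} \]
has the following property. If $\Gamma\in\cs(\er)$, $0<T\le1$ and $t$ is uniform on $[0,T]^\bS$, then
\begin{equation}\label{eq:thin}
\mathbb P(\Gamma_t\in\frb)\le4mD^2\tau/T.
\end{equation}
\end{lemma}
\begin{IEEEproof}
For each state $\Gamma$ there is $t$ with $\|t\|_\infty\le\tau$ and $2F(\Gamma_t,\cg(\rho))\le2-r^2$ for all $\rho$. By (\ref{eq:alberti}) and Sion's minimax theorem, there is $X>0$ such that $x=\tr\Gamma_tX^{-1}$ and $y=\|V^*XV\|$ satisfy $x+y<2-r^2/2$. Then $xy<1-r^2/4$. The operator
\[ X'=2(\idn+yX^{-1})^{-1}\le(\idn+X/y)/2 \]
is admissible, and $\tr\Gamma_tX'^{-1}=(1+xy)/2<1-r^2/8$.

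Thus the compact convex sets $\{\Gamma\in\cs(\er):\tr\Gamma_tX^{-1}\ge1-r^2/8\}$, with $\|t\|_\infty\le\tau$ and $X$ admissible, have empty intersection. They lie in an affine space of dimension $D-1$. By Helly's theorem, $D$ of them already have empty intersection, say those given by $(t^j,X_j)$. With these $X_j$, for all $\Gamma$ and $t$ there is $j$ with $\Gamma_{t+t^j}\notin\frb$. Therefore
\[ \mathbb P(\Gamma_t\in\frb)\le\sum_{j=1}^D\mathbb P(\Gamma_t\in\frb,\ \Gamma_{t+t^j}\notin\frb). \]
Pass from $t$ to $t+t^j$ one coordinate at a time. As a function of one coordinate, each $\tr\Gamma_tX_i^{-1}$ is a trigonometric polynomial of degree at most one. So along a coordinate line, membership in $\frb$ changes at no more than $2D$ points per period. A step of length at most $\tau$ therefore changes membership with probability at most $4D\tau/T$. Summing over the $m$ steps and over $j$ gives (\ref{eq:thin}).
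\end{IEEEproof}

\begin{lemma}\label{lem:povm}
There is a POVM $\Lambda$ on $\er^{\otimes l}$ with outcomes $\Gamma\in\cs(\er)$, covariant under all unitaries $U^{\otimes l}$, such that for every $X>0$
\begin{equation}\label{eq:povm}
\int(\tr\Gamma X^{-1})^{-l-D}\,\Lambda(d\Gamma)=(\det X)^{\dim\er}X^{\otimes l}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $dA$ be Lebesgue measure on the $D$-dimensional complex space of operators on $\er$, and let
\[ \zeta=\int(AA^*)^{\otimes l}e^{-\tr AA^*}dA>0. \]
This operator commutes with $U^{\otimes l}$ for all unitaries $U$, hence with $B^{\otimes l}$ for all operators $B$. So $\zeta^{-1}(AA^*)^{\otimes l}e^{-\tr AA^*}dA$ is a covariant POVM. Let $\Lambda$ be its image under $A\mapsto AA^*/\tr AA^*$.

The radial integral $\int_0^\infty x^{2l+2D-1}e^{-\alpha x^2}dx$ is proportional to $\alpha^{-l-D}$. Hence the left side of (\ref{eq:povm}) equals
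\[ \zeta^{-1}\int(AA^*)^{\otimes l}e^{-\tr AA^*X^{-1}}dA. \]
Now substitute $A=X^{1/2}A'$, with Jacobian $(\det X)^{\dim\er}$.
\end{IEEEproof}

\begin{lemma}\label{lem:converse}
Let $\delta\ge1$ and $0<\tau\le1/\delta$. For any strategy, and $s^l$ uniform on $\bS^l$, the probability $p$ that $\|\hat n-n(s^l)\|_\infty\le\delta$ satisfies
\[ p\le C(\tau\delta)^{2/3}+Ce^{-lr(\tau)^2/8}. \]
\end{lemma}
\begin{IEEEproof}
We may assume $r=r(\tau)>0$. After enlarging the memory at each step, the initial state is pure, the intermediate maps are isometries, and the measurement consists of projections $M_{\hat n}$. Run the strategy with $V$ at every position, each time with a new copy of $\er$, and let $\Psi$ be the final vector. Its component in $\er_{s_1}\otimes\dots\otimes\er_{s_l}$ is $m^{-l/2}$ times the final vector for $s^l$. Hence the projection
\[ \Pi=\sum_{(\hat n,s^l):\,\|\hat n-n(s^l)\|_\infty\le\delta}M_{\hat n}\otimes P_{s_1}\otimes\dots\otimes P_{s_l} \]
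and the vector $\Phi=\Pi\Psi$ satisfy $\|\Phi\|^2=\langle\Phi,\Psi\rangle=p$.

For admissible $X$ we have $\langle\Psi,X^{\otimes l}\Psi\rangle\le1$. Indeed, no operation touches an environment after its creation, so we can apply $V^*XV\le\idn$ to the last use, then to the one before, and so on. Let $Q=\Lambda(\frb)$. Markov's inequality and (\ref{eq:povm}), applied to each $X_j$, give
\begin{equation}\label{eq:pass}
\langle\Psi,(\idn-Q)\Psi\rangle\le D2^De^{-lr^2/8}.
\end{equation}

Next let $T=(\tau\delta)^{1/3}/\delta\le1$ and $U_t=\sum_{\hat n}e^{-i\langle t,\hat n\rangle}M_{\hat n}$. On each summand of $\Pi$, the unitary $U_t\otimes Z_t^{\otimes l}$ acts as the phase $e^{i\langle t,n(s^l)-\hat n\rangle}$. So for $t\in[0,T]^\bS$
\[ \|(U_t\otimes Z_t^{\otimes l})\Phi-\Phi\|\le mT\delta\sqrt p. \]
By covariance and (\ref{eq:thin}), the average of $(Z_t^{\otimes l})^*QZ_t^{\otimes l}$ over this cube is at most $(4mD^2\tau/T)\idn$. Since $U_t$ commutes with $Q$, it follows that
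\[ \|Q^{1/2}\Phi\|\le\bigl(2D\sqrt{m\tau/T}+mT\delta\bigr)\sqrt p= C(\tau\delta)^{1/3}\sqrt p. \]
Finally,
\[ p=\langle\Phi,\Psi\rangle\le\|Q^{1/2}\Phi\|+\sqrt p\,\|(\idn-Q)^{1/2}\Psi\|. \]
Insert the last bound and (\ref{eq:pass}), divide by $\sqrt p$ and square.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the first claim in Theorem \ref{thm:main}]
Write $\gamma=\gamma(\fri)$. If $\gamma=0$, use Lemma \ref{lem:direct} with a fixed $\tau$ such that $r(\tau)=0$. The lower bound $\delta_l\ge1$ holds by definition.

Let $\gamma>0$ and $\tau=\alpha l^{-\gamma}$. Then $lr(\tau)^2\to c\,\alpha^{1/\gamma}$. For a large fixed $\alpha$, the second term in Lemma \ref{lem:converse} is eventually below $(1-\eta)/2$. Success probability $1-\eta$ then forces $\tau\delta$ to be bounded below, which is the lower bound. If $\gamma<1/2$, then $r(\tau)=o(\tau)$, and Lemma \ref{lem:direct} with a small fixed $\alpha$ gives the upper bound.

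If $\gamma=1/2$, send half of a maximally entangled state at every position and make an informationally complete measurement on the output and the other half. By affine independence, the $m$ distributions of the outcome $y$ are linearly independent. So there is a function $g(y)\in\rr^\bS$ whose mean under $\cn_s$ is the $s$-th unit vector. By Chebyshev's inequality, $\hat n=\sum_ig(y_i)$ has error $O(\sqrt l)$.
\end{IEEEproof}

\subsection{The gap}
The second claim in Theorem \ref{thm:main} follows from (\ref{eq:gamma}) and the next lemma.
\begin{lemma}\label{lem:gap}
If $r(\tau)=o(\tau)$, then $\fri$ is rotatable. If $\fri$ is rotatable, then $r(\tau)=O(\tau^{3/2})$.
\end{lemma}
\begin{IEEEproof}
Suppose $r(\tau)=o(\tau)$. For an optimal $\Gamma$ in (\ref{eq:defect}), let $\rho^\tau$ be an optimal input for $t=0$, and $\rho^\tau_s$ one for $t$ equal to $\tau$ times the $s$-th unit vector. Then
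\[ \cg\bigl((\rho_s^\tau-\rho^\tau)/\tau\bigr)=i[P_s,\cg(\rho^\tau)]+o(1). \]
Pass to a subsequence along which $\rho^\tau$ converges. The image of the Hermitian operators under $\cg$ is closed, so (\ref{eq:rot}) follows.

Conversely, assume (\ref{eq:rot}). Taking traces shows $\tr Y_s=0$. Let $h=\tau\dim\hr\sum_s\|Y_s\|$, with $\tau$ so small that $h\le1$. Fix $\|t\|_\infty\le\tau$ and put $H=\sum_st_sP_s$. For $x\in[0,1]$ the operator
\[ \omega_x=\frac{h}{\dim\hr}\idn+(1-h)x\sum_st_sY_s \]
is positive semidefinite with trace $h$, so $\rho_x=(1-h)\rho+\omega_x$ is a state. Set $A(x)=\cg(\rho_x)_{-xt}$ and $B(x)=\cg(\omega_x)_{-xt}$. By (\ref{eq:rot}), the contribution of $\rho$ to the derivative of $A$ cancels, and
\[ A'=-i[H,B],\qquad 0\le B\le A,\qquad\tr B=h. \]
Given $X>0$, let $R_0=X^{-1}-\idn$ and $R(x)=R_0(\idn+xR_0)^{-1}$. Then $R'=-R^2$ and $R(1)=\idn-X$. By the Cauchy--Schwarz inequality,
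\begin{align*}
(\tr AR)'&=-i\tr([H,B]R)-\tr AR^2\\
&\le2\sqrt{\tr BH^2\,\tr BR^2}-\tr BR^2\\
&\le\tr BH^2\le h\tau^2.
\end{align*}
Integration gives $2-\tr A(0)X^{-1}-\tr A(1)X\le h\tau^2$. By (\ref{eq:alberti}), $d_B(A(0),A(1))\le\tau\sqrt h$. The state $\Gamma=A(0)$ does not depend on $t$, and we have shown $d_B(\Gamma_t,\cg(\rho_1))\le\tau\sqrt h=O(\tau^{3/2})$.
\end{IEEEproof}

\subsection{All exponents occur}
\begin{IEEEproof}[Proof of Theorem \ref{thm:all}]
Let $\bS=\{0,1\}$. Suppose that operators $A_j,B_j$ on $\hr$ satisfy
\begin{equation}\label{eq:blocks}
\begin{pmatrix}A_j&B_j\\B_j^*&A_j\end{pmatrix}\ge0,\qquad\sum_jA_j=\idn.
\end{equation}
Factoring these matrices gives operators $K_{sj}$ with $K_{sj}^*K_{sj}=A_j$ and $K_{0j}^*K_{1j}=B_j$. We choose their ranges orthogonal for different $j$, and let $\cn_s$ have the Kraus operators $(K_{sj})_j$. Then
\[ \cg(\rho)=\frac12\bigoplus_j\begin{pmatrix}w_j&\bar z_j\\z_j&w_j\end{pmatrix},\quad w_j=\tr\rho A_j,\ z_j=\tr\rho B_j. \]
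Rotation by $t$ multiplies each $z_j$ by $e^{i(t_1-t_0)}$.

\emph{Step 1: one block.} For two isometries $U_0,U_1$ there is one block, with $w=1$, and $z$ runs through the numerical range of $U_0^*U_1$. If $\dim\hr=1$ and $0<|z|<1$, then (\ref{eq:rot}) fails, because a traceless $Y_s$ is zero. This gives $\gamma=1/2$.

For unitaries the numerical range is the convex hull of the eigenvalues. With three or more distinct eigenvalues it has an interior point. Small rotations keep this point inside, so $\gamma=0$.

With two eigenvalues that are not antipodal, it is a chord whose midpoint $z_*$ satisfies $0<|z_*|<1$. The chord is tangent to the circle $|z|=|z_*|$, and near $z_*$ the distance $d_B$ is bounded by a multiple of the Euclidean one. So $r(\tau)=O(\tau^2)$. Conversely, for an optimal $\Gamma$ the off-diagonal entry of $2\Gamma_t$ traces a circular arc of angle $4\tau$ within distance $Cr(\tau)$ of the chord. The radius of this arc is bounded below, so $r(\tau)\ge c\tau^2$. Hence $\gamma=1/4$.

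\emph{Step 2: the general example.} Every rational number in $(0,1/3]$ has the form $b/(a+2b)$ with integers $a\ge b\ge1$. It suffices to achieve
\begin{equation}\label{eq:goal}
r(\tau)=\Theta\bigl(\tau^{1+a/(2b)}\bigr).
\end{equation}
The two channels are then distinct by Lemma \ref{lem:direct}.

Let $\hr=\cc^{a+1}\otimes\cc^2$, with basis $|0\rangle,\dots,|a\rangle$ in the first factor, and let $E_{ij}=|i\rangle\langle j|\otimes\idn$. For $0<j<a$ define
\begin{align*}
8A_0&=4\cdot\idn,\\
8B_0&=2\cdot\idn+|b\rangle\langle b|\otimes|0\rangle\langle1|,\\
8A_j&=E_{j-1,j-1}+E_{jj}+E_{j+1,j+1},\\
8B_j&=E_{jj}-\tfrac12(E_{j-1,j+1}+E_{j+1,j-1}),\\
8A_a&=8B_a=E_{aa}.
\end{align*}
Since $\sum_{j\le a}A_j\le\frac78\idn$, we get (\ref{eq:blocks}) by adding $A_{a+1}=\idn-\sum_{j\le a}A_j$ and $B_{a+1}=0$. Write $\mu_j=\tr\rho E_{jj}$.

\emph{Step 3: upper bound in (\ref{eq:goal}).} For small $x>0$ let $u$ be the unit vector proportional to $(1,x,\dots,x^a)$, and let $\rho=|u\rangle\langle u|\otimes\omega$. Then $z_j=0$ for $0<j<a$. Only $z_0$ depends on the qubit state $\omega$, and $8z_0$ fills the disc of radius $\mu_b/2$ around $2$.

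Take $\Gamma=\cg(|u\rangle\langle u|\otimes\idn/2)$ and $\tau=\mu_b/8$. For $\|t\|_\infty\le\tau$ we can choose $\omega$ with $8z_0=2e^{i(t_1-t_0)}$. Then $\Gamma_t$ and $\cg(\rho)$ differ only by the rotation of block $a$, whose trace is $\mu_a/8$. So $r(\tau)\le\tau\sqrt{\mu_a}$. Since $\tau=\Theta(x^{2b})$ takes all small positive values and $\mu_a=\Theta(x^{2a})$, the upper bound follows.

\emph{Step 4: lower bound in (\ref{eq:goal}).} Let $\tau$ be small, $r=r(\tau)$ and $t=(0,\tau)$. There are states $\rho,\rho'$ with
\begin{equation}\label{eq:two}
d_B\bigl(\cg(\rho)_t,\cg(\rho')\bigr)\le2r.
\end{equation}
For $1\le j\le a$ the numbers $z_j$ are real. Measure every block in the basis $(1,\pm i)/\sqrt2$. For these $j$, the two probabilities in block $j$ are $(w_j\pm z_j\sin\tau)/2$ for $\cg(\rho)_t$, and they are equal to each other for $\cg(\rho')$. By (\ref{eq:two}) and monotonicity, the square roots of the former differ by at most $4r$. Thus, for any $h$ with $(r/\tau)^2<h\le2$,
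\[ |z_j|\le C\sqrt{hw_j}\qquad(1\le j\le a). \]
For $j=a$ this gives $\mu_a\le Ch$. For $0<j<a$, positivity of $\rho$ gives
\[ \mu_j\le\sqrt{\mu_{j-1}\mu_{j+1}}+C\sqrt{h(\mu_{j-1}+\mu_j+\mu_{j+1})}. \]
Put $\nu_j=\mu_j+h$. Using $C\sqrt{h\mu_j}\le(\mu_j+C^2h)/2$, we obtain $\nu_j\le C\sqrt{\nu_{j-1}\nu_{j+1}}$. So $\ln\nu_j+Cj^2$ is convex in $j$, and
\[ \mu_b\le\nu_b\le C\nu_0^{1-b/a}\nu_a^{b/a}\le Ch^{b/a}. \]
The same holds for $\rho'$, by rotating (\ref{eq:two}) through $-t$. Hence $8z_0$ and $8z_0'$ are both within $Ch^{b/a}$ of $2$. On the other hand, (\ref{eq:two}) gives $|e^{i\tau}z_0-z_0'|\le Cr$. Letting $h$ decrease to $(r/\tau)^2$, we find
\[ \tau\le Cr+C(r/\tau)^{2b/a}. \]
Since $r=o(\tau)$ by Step 3, this is the lower bound.
\end{IEEEproof}

\section{\label{sec:robust}Robustification}
A \emph{test} is a strategy with two outcomes, one of which we call an alarm. Let $f(s^l)$ be the probability of an alarm. The error $1-F_e$ of an entanglement transmission code in the sense of \cite{abbn} is of this form, with the reference system as memory.

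Let $\bar f(s^l)$ be the mean of $f$ over all rearrangements of $s^l$. Let $f[q]$ be its mean when the letters are independent with distribution $q$. This number depends on $q$ only through $\cn_q$. The robustification technique, as used in \cite{abbn}, gives
\[ \max_{s^l}\bar f(s^l)\le(l+1)^m\max_qf[q]. \]

\begin{theorem}\label{thm:robust}
Let $\fri$ be any finite AVQC.
\begin{enumerate}
\item Suppose that no pair $\{\cn_s,\cn_{s'}\}$, $s\ne s'$, is rotatable. Then for every $l$, every test and every $s^l$,
\[ \bar f(s^l)\le C\lambda\bigl(1+\ln(1/\lambda)\bigr)^{(m-1)/2}, \]
where $\lambda=f[n(s^l)/l]$ and the right side is $0$ for $\lambda=0$.
\item If some pair is rotatable, there are parallel tests $f_l$ with
\begin{align*}
\max_qf_l[q]&=O(l^{-1/20}),\\
\max_{s^l}\bar f_l(s^l)&=1-O(l^{-1/20}).
\end{align*}
\end{enumerate}
\end{theorem}

The first claim rests on a bound for the diamond norm.
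\begin{lemma}\label{lem:diamond}
If $\{\cn_0,\cn_1\}$ is not rotatable, then
\[ \|\cn_0+e^{i\theta}\cn_1\|_\lozenge\le2-c\theta^2\qquad(|\theta|\le\pi). \]
\end{lemma}
\begin{IEEEproof}
Let $V$ and $\cg$ belong to the pair. Note that $[P_0,\cdot\,]=-[P_1,\cdot\,]$. By compactness there is $\kappa>0$ with $\|\cg(Y)+i[P_1,\cg(\rho)]\|_2\ge\kappa$ for all states $\rho$ and Hermitian $Y$.

Let $t=(0,\theta)$ and let $\rho,\sigma$ be states. If $B,B'$ are the lower left blocks of $\cg(\rho),\cg(\sigma)$, then that of $\cg(\rho)_t-\cg(\sigma)$ is
\[ e^{i\theta/2}\bigl(\cos\tfrac\theta2\,(B-B')+i\sin\tfrac\theta2\,(B+B')\bigr). \]
Comparing block by block, we get
\begin{align*}
&\|\cg(\rho)_t-\cg(\sigma)\|_2\\
&\quad\ge\bigl\|\cos\tfrac\theta2\,\cg(\rho-\sigma)+\sin\tfrac\theta2\,i[P_1,\cg(\rho+\sigma)]\bigr\|_2\\
&\quad\ge2\kappa|\sin\tfrac\theta2|.
\end{align*}
Hence $d_B(\cg(\rho)_t,\cg(\sigma))\ge\kappa|\theta|/\pi$. For purifications $u,v$ of $\rho,\sigma$ and a unitary $U$ on the output and the ancilla,
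\[ \tr\bigl[U(\cn_0+e^{i\theta}\cn_1)(|u\rangle\langle v|)\bigr]=2\langle Vv,(U\otimes Z_t)Vu\rangle. \]
By Uhlmann's theorem the modulus of this number is at most $2F(\cg(\rho)_t,\cg(\sigma))\le2-\kappa^2\theta^2/\pi^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:robust}]
1) Let $n=n(s^l)$ and $q=n/l$. Let $s_0$ be a most frequent letter, and $\bS'$ the set of the other letters that occur. We may assume $\bS'\ne\emptyset$. For $t\in[-\pi,\pi]^{\bS'}$, extended by zero to $\bS$, put $\mathcal T_t=\sum_sq(s)e^{it_s}\cn_s$ and
\[ \varphi(t)=\sum_{x^l\in\bS^l}q^{\otimes l}(x^l)f(x^l)e^{i\langle t,n(x^l)\rangle}. \]
Clearly $|\varphi|\le\lambda$. Also, $\varphi(t)$ results from running the test with $\mathcal T_t$ at every position, so $|\varphi(t)|\le\|\mathcal T_t\|_\lozenge^l$.

Split off $\sum_{s\in\bS'}\frac{q(s)}m(\cn_{s_0}+e^{it_s}\cn_s)$ from $\mathcal T_t$. Since $s_0$ is most frequent, the remainder has norm at most $1-\frac2m\sum_{s\in\bS'}q(s)$. Lemma \ref{lem:diamond} therefore yields
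\[ |\varphi(t)|\le\min\Bigl\{\lambda,\exp\Bigl(-c\sum_{s\in\bS'}n_st_s^2\Bigr)\Bigr\}. \]
The Fourier coefficient of $\varphi$ at $(n_s)_{s\in\bS'}$ is $\bar f(s^l)$ times the $q^{\otimes l}$-probability of the count vector $n$. By Stirling's formula this probability is at least $c\prod_{s\in\bS'}n_s^{-1/2}$. Substituting $y_s=\sqrt{n_s}\,t_s$, we obtain
\[ \bar f(s^l)\le C\int_{\rr^{\bS'}}\min\{\lambda,e^{-c\|y\|^2}\}\,dy, \]
which is at most $C\lambda(1+\ln(1/\lambda))^{|\bS'|/2}$.

2) Let $\{\cn_0,\cn_1\}$ be rotatable and $\bar\cn=(\cn_0+\cn_1)/2$. Since $conv(\fri)$ is a polytope, there is $\varrho>0$ such that $\|\cn_q-\bar\cn\|_\lozenge\le\varrho$ implies $2\cn_q-\bar\cn\in conv(\fri)$. In that case $\cn_q=\cn_{q'}$ for some $q'$ with $q'(0),q'(1)\ge1/4$.

Use the first $l'=\lceil l^{1/4}\rceil$ positions for tomography. By Chebyshev's inequality this gives a check that $\bar\cn^{\otimes l'}$ passes with probability $1-O(1/l')$, and that $\cn_q^{\otimes l'}$ passes with probability $O(1/l')$ whenever $\|\cn_q-\bar\cn\|_\lozenge>\varrho$. On the other positions run the strategy of Lemma \ref{lem:direct} for the pair, with $\tau=l^{-2/5}$. By Lemma \ref{lem:gap}, $\sqrt l\,r(\tau)=O(l^{-1/10})$. Let $\delta=l^{9/20}$, and raise an alarm if the check is passed and $|\hat n_1-l/2|\le2\delta$.

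Consider a random arrangement of $\lfloor l/2\rfloor$ ones and $\lceil l/2\rceil$ zeros. Its first $l'$ letters are within total variation distance $O(l'^2/l)$ of fair coin tosses. The number of ones among the others is within $l'+1$ of $l/2$. By Lemma \ref{lem:direct}, the alarm has probability $1-O(l^{-1/20})$.

It remains to bound $f_l[q]$. By the choice of the check we may assume $q(0),q(1)\ge1/4$. Condition on the set $I$ of counting positions that carry $0$ or $1$, and on all letters outside $I$. We have $|I|\ge l/4$ except with probability $O(1/l)$. Let $n'$ be the count vector on $I$.

Apply (\ref{eq:exact}) on $I$ only. Up to an error $O(l^{-1/10})$, the vector before the Fourier measurement is
\[ \Bigl(J^{-1}\sum_je^{i\langle t(j),n'\rangle}|j\rangle\otimes\chi_j\Bigr)\otimes\bigotimes_{i\in I}\xi_{s_i}, \]
where the unit vectors $\chi_j$ do not depend on the letters in $I$. The phases shift the Fourier outcome by $n'$. So for this vector $\hat n_1$ equals, modulo $L$, the sum of $n_1'$ and a variable independent of $n_1'$. The variable $n_1'<L$ is binomial with $|I|$ trials and parameter in $[1/4,3/4]$, so it takes each value with probability $O(l^{-1/2})$. The alarm therefore has probability $O(\delta l^{-1/2}+l^{-1/10})=O(l^{-1/20})$.
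\end{IEEEproof}

\begin{corollary}
If no pair in the finite AVQC $\fri$ is rotatable, then every sequence of entanglement transmission codes whose error on the compound channel $conv(\fri)$ tends to zero, however slowly, becomes reliable for $\fri$ under a shared random permutation of the positions. If some pair is rotatable, this statement is false for the AVQC $\{\cn_s\otimes id_{\cc^g}\}_{s\in\bS}$ with a sufficiently large fixed $g$.
\end{corollary}
\begin{IEEEproof}
The first claim is part 1) of Theorem \ref{thm:robust} with $f=1-F_e$. For the second, note that the dimension of the memory of the test $f_l$ grows at most exponentially in $l$. For large $g$ the noiseless part can carry this memory together with $l$ message qubits. Let the decoder perform the test and replace the message by a fixed state if there is an alarm. The error of this code is $(1-4^{-l})f_l$, and part 2) applies.
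\end{IEEEproof}

\end{document}
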